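\documentclass{scrartcl}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\usepackage[left=2.5cm,right=2.5cm,top=1.5cm,bottom=1.5cm,includeheadfoot]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\numberwithin{equation}{section}
\addtokomafont{disposition}{\rmfamily}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hK}{\widehat{K}}

\begin{document}

\title{When Disjointness Suffices for Nonlinear Cone Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
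\begin{abstract}
We determine the cones for which Henig's finite-dimensional cone separation theorem remains true in infinite dimensions. Let $E$ be a real Hausdorff locally convex space of dimension at least two that is metrizable, or quasi-complete and barrelled. A nontrivial closed convex cone $K\subseteq E$ can be strictly separated by a convex cone from every closed (not necessarily convex) cone meeting it only at the origin if and only if one of two conditions holds: $K$ has a compact base and $E$ has a continuous norm; or $E$ is normable and $K$ is solid with a bounded, compactly locally uniformly rotund base. In both cases a Bishop-Phelps cone for a suitable norm separates. An infinite-dimensional Banach space contains a cone of the second kind exactly when it has an equivalent locally uniformly rotund norm. We prove corresponding characterizations for separation from weakly closed cones, for nonconvex $K$ whose closed convex hull has a base, for sets without cone structure and, in normed spaces, for weak and proper separation.
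\end{abstract}

\begin{flushleft}
\textbf{Mathematics subject classifications (MSC 2020):} 46A22, 46B03, 46B20, 90C29, 90C48
\end{flushleft}

\section{Introduction}

Scalarization in nonconvex vector optimization depends on placing a convex cone between two given cones. For nontrivial cones $K$ and $A$ in a real locally convex space $E$, one looks for a closed convex cone $C$ with
\begin{equation}\label{eq:strict}
K\setminus\{0\}\subseteq \inte C\qquad\text{and}\qquad A\cap C=\{0\}.
\end{equation}
Such a cone contains $\hK:=\cl(\conv K)$. Hence
\begin{equation}\label{eq:disjoint}
A\cap \hK=\{0\}
\end{equation}
is necessary for \eqref{eq:strict}. This paper answers the following question: for which cones $K$ is \eqref{eq:disjoint} also sufficient, for every closed cone $A$?

In $\R^n$, Henig's theorem \cite{Henig} gives a positive answer whenever $\hK$ is pointed. Dauer and Gallagher \cite{DG} extended it to normed spaces, for convex $K$ with a compact base, and also for convex $K$ with a weakly compact base if $A$ is weakly closed. Kasimbeyli \cite{Kas} asked for more, namely that $C$ be a Bishop-Phelps cone \cite{BP}. G\"unther, Khazayel and Tammer \cite{GKT} carried his approach over to topological linear spaces. Given a seminorm $\psi$, they form
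\[
S_K:=\conv\{k\in K\mid\psi(k)=1\},\qquad S_A^0:=\conv(\{a\in A\mid \psi(a)=1\}\cup\{0\}).
\]
In locally convex spaces they obtain strict separation if $\psi$ is positive on the nonzero points of both cones,
\begin{equation}\label{eq:hull}
(\cl S_A^0)\cap(\cl S_K)=\emptyset,
\end{equation}
and one of the two sets in \eqref{eq:hull} is compact. (Our $K$ is their $-K$.) Variants and applications of this condition are given in \cite{GGMT,GMP,GKST,GKT2}. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} connect the geometry of the norm with a different, max-type separation by families of Bishop-Phelps cones. For the linear separation of convex sets in $\R^n$, a question analogous to ours was settled by Gale and Klee \cite{GK}.

In a normed space, the hypotheses of Dauer and Gallagher force a positive distance between the unit vectors of $K$ and those of $A$. So do the hypotheses of \cite{GKT} when $\psi$ is an equivalent norm. We show that there is a second source of separation, which needs no such gap, and that there is no third.

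Assume that $\dim E\ge2$ and that $E$ is metrizable, or quasi-complete and barrelled. Call a nontrivial closed convex cone $K$ a \emph{Henig cone} if \eqref{eq:disjoint} implies the existence of $C$ as in \eqref{eq:strict} for every nontrivial closed cone $A$. By Corollary \ref{cor:henig}, $K$ is a Henig cone if and only if
\begin{itemize}
\item[(a)] $K$ has a compact base and $E$ has a continuous norm, or
\item[(b)] $E$ is normable, $K$ is solid, and $K$ has a bounded base that is compactly locally uniformly rotund.
\end{itemize}
Case (b) includes the Lorentz cone of a Hilbert space. The corollary comes from our main result, Theorem \ref{th:main}, which also covers weakly closed $A$ and nonconvex $K$ (provided that $\hK$ has a base). That theorem further shows that in these cases the Bishop-Phelps type functions of \cite{GKT} always separate, if the seminorm may depend on $A$.

Case (b) ties cone separation to renorming theory. An infinite-dimensional Banach space contains a Henig cone without a compact base if and only if it has an equivalent locally uniformly rotund norm (Theorem \ref{th:spaces}). Thus compactness can be dispensed with in all separable and all reflexive Banach spaces, while it is necessary in $\ell_\infty$, in $L_\infty[0,1]$ and in every non-normable Fr\'echet space. We also treat sets without cone structure (Theorem \ref{th:sets}), a direction proposed in \cite[Sec.~6]{GKT}.

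Section 2 fixes notation and recalls the results that we quote. Section 3 constructs the separating functions. Section 4 proves the characterization for sets. Section 5 contains the weak, proper and strict cone separation theorems and their consequences, and Section 6 concludes.

\section{Preliminaries}

\subsection{Locally Convex Spaces}

Let $E$ be a real Hausdorff locally convex space with topology $\tau$, dual space $E^*$ and weak topology $w$. Topological notions without a prefix refer to $\tau$. The letter $\sigma$ denotes either $\tau$ or $w$, so that each statement involving $\sigma$ has two readings. A set is \emph{solid} if it has interior points. In a normed space, $\mathbb B$ is the closed unit ball and $d(x,\Omega)$ is the distance from $x$ to $\Omega$.

We call $E$ \emph{admissible} if it is metrizable, or quasi-complete and barrelled. Examples are normed spaces, Fr\'echet spaces, strict LF-spaces, reflexive locally convex spaces, and every real linear space with its finest locally convex topology (the convex core topology $\tau_c$).

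\begin{lemma}\label{lem:standard}
Assume that $E$ is admissible and $B\subseteq E$ is closed and convex. Then:
\begin{itemize}
\item[$1^\circ$] If every sequence in $B$ has a $\sigma$-cluster point, then $B$ is $\sigma$-compact.
\item[$2^\circ$] If $E$ is barrelled and $x\in B\setminus\inte B$, there is $u\in E$ with $x+su\notin B$ for all $s>0$.
\item[$3^\circ$] The kernel of every $x^*\in E^*$ is admissible.
\end{itemize}
\end{lemma}

\begin{proof}
For $\sigma=\tau$, assertion $1^\circ$ is clear in metrizable spaces. In quasi-complete spaces it holds because $B$ is precompact and closed. For $\sigma=w$ it is Eberlein's theorem, which is valid in both classes of spaces (see \cite{Floret}). If $2^\circ$ failed, then $(B-x)\cap(x-B)$ would be a barrel, and hence a neighbourhood of $0$. For $3^\circ$, note that $\ker x^*$ is closed in $E$ and isomorphic to a quotient of $E$.
\end{proof}

\subsection{Cones, Bases and Separation}

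A set $K\subseteq E$ is a \emph{cone} if $0\in K=\R_+\cdot K$. It is \emph{nontrivial} if $\{0\}\ne K\ne E$. We put
\[
K^\#:=\{x^*\in E^*\mid x^*(k)>0\text{ for all }k\in K\setminus\{0\}\}.
\]
A \emph{base} of $\hK$ is a set $B=\hK\cap H$, where $H=\{x\in E\mid x^*(x)=1\}$ and $x^*\in\hK^\#$. We identify $H$ with $\ker x^*$ by a translation. Solidness and rotundity of a base are always understood within $H$.

Let $C$ be a solid closed convex cone. As in \cite{GKT}, nontrivial cones $K$ and $A$ are
\begin{itemize}
\item \emph{weakly separated} by $C$ if $K\subseteq C$ and $A\cap\inte C=\emptyset$;
\item \emph{properly separated} by $C$ if, in addition, $K\cup A\not\subseteq\bd C$;
\item \emph{strictly separated} by $C$ if \eqref{eq:strict} holds.
\end{itemize}
Suppose that $x^*\in E^*$ and a continuous seminorm $\psi$ satisfy
\begin{equation}\label{eq:BP}
x^*(k)-\psi(k)>0>x^*(a)-\psi(a)\quad\text{for all }k\in K\setminus\{0\},\ a\in A\setminus\{0\}.
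\end{equation}
Then the Bishop-Phelps type cone $\{x\mid x^*(x)\ge\psi(x)\}$ strictly separates $K$ and $A$. The first inequality says that $(x^*,1)$ belongs to the set $K^{a\#}_\tau$ of \cite{GKT}.

\begin{lemma}\label{lem:base}
Assume that $K$ is a nontrivial cone and $x^*\in\hK^\#$, and let $B=\hK\cap H$ be the corresponding base. Then:
\begin{itemize}
\item[$1^\circ$] $B=\cl\conv(K\cap H)$, and the interior of $B$ in $H$ is $H\cap\inte\hK$.
\item[$2^\circ$] If $F\subseteq H\setminus B$ is nonempty and $\sigma$-closed, then $A:=\cl_\sigma(\R_+\cdot F)$ is a nontrivial cone with $A\cap H=F$ and $A\cap\hK=\{0\}$.
\item[$3^\circ$] If $\dim E\geq2$ and a closed convex cone strictly separates $K$ and $\ker x^*$, then $E$ has a continuous norm.
\end{itemize}
\end{lemma}

\begin{proof}
On the open half-space $\{x^*>0\}$, the map $x\mapsto x/x^*(x)$ is continuous for $\tau$ and for $w$. It maps $(\conv K)\setminus\{0\}$ onto $\conv(K\cap H)$ and $(\R_+\cdot F)\setminus\{0\}$ onto $F$. The preimage of $B$ is $\hK\setminus\{0\}$. This gives $1^\circ$ and $2^\circ$.

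For $3^\circ$, let $C$ be the separating cone, so that $C\cap\ker x^*=\{0\}$. If $C$ contained a line $\R l$, we could assume $x^*(l)=1$. Then $c-x^*(c)l\in C\cap\ker x^*$ for all $c\in C$, so $C\subseteq\R l$ would not be solid. Hence the closed cone $C$ contains no line. For $k\in\inte C$, the set $(C-k)\cap(k-C)$ is therefore a symmetric convex neighbourhood of $0$ without lines. Its Minkowski functional is a continuous norm.
\end{proof}

\subsection{Rotundity}

A norm is \emph{locally uniformly rotund} (LUR) if
\begin{equation}\label{eq:LUR}
2\|x\|^2+2\|x_n\|^2-\|x+x_n\|^2\to0
\end{equation}
implies $x_n\to x$. It is \emph{weakly LUR} if \eqref{eq:LUR} implies $x_n\to x$ weakly.

\begin{definition}\label{def:clur}
Let $B\ne E$ be a closed convex set in a normed space $E$. We say that $B$ is \emph{$\sigma$-compactly locally uniformly rotund} ($\sigma$-CLUR) at $x\in B$ if every sequence $(x_n)$ in $B$ with
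\[
d\Big(\frac{x+x_n}{2},\,E\setminus B\Big)\to0
\]
has a $\sigma$-cluster point. If this holds at every $x\in B$, then $B$ is called $\sigma$-CLUR.
\end{definition}

The property does not change under equivalent renorming, and it holds vacuously at interior points. For the unit ball and $\sigma=\tau$, it is the usual compact local uniform rotundity of the norm (see \cite{PK}).

The following results are needed only in Section \ref{sec:spaces}. Recall that $x\in\mathbb B$ is \emph{quasi-denting} if, for each $\varepsilon>0$, some open half-space containing $x$ meets $\mathbb B$ in a set that is covered by finitely many sets of diameter at most $\varepsilon$.

\begin{theorem}\label{th:quoted}
A Banach space has an equivalent LUR norm in each of the following cases:
\begin{itemize}
\item[$1^\circ$] Every point of its unit sphere is quasi-denting (Troyanski \cite{Tro}; see also \cite{GOOT}).
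\item[$2^\circ$] Its norm is weakly LUR (Molt\'o, Orihuela, Troyanski and Valdivia \cite{MOTV}).
\item[$3^\circ$] It is separable, reflexive, or of the form $c_0(\Gamma)$ (see \cite[Ch.~II and VII]{DGZ}).
\end{itemize}
The space $\ell_\infty$ has no equivalent LUR norm (see \cite[Sec.~II.7]{DGZ}).
\end{theorem}

\section{Nonlinear Separating Functions}

We first separate sets by convex functions. In the second case of the next lemma, the two sets may have distance zero.

\begin{lemma}\label{lem:function}
Assume that $B\subsetneq E$ is closed and convex, $\emptyset\neq\Omega\subseteq B$, and one of the following conditions holds:
\begin{itemize}
\item[$1^\circ$] $B$ is $\sigma$-compact.
\item[$2^\circ$] $E$ is normed and $B$ is $\sigma$-CLUR at every point of $\Omega$.
\end{itemize}
Then, for every $\sigma$-closed $F\subseteq E\setminus B$, there is a continuous convex function $\varphi:E\to\R$ with $\varphi<0$ on $\Omega$ and $\varphi>0$ on $F$.
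\end{lemma}

\begin{proof}
We may assume $F\ne\emptyset$. In case $1^\circ$, the set $F-B$ is $\sigma$-closed and does not contain $0$. So some continuous seminorm $p$ is at least $1$ on $F-B$, and $\varphi(y):=\inf_{b\in B}p(y-b)-\frac12$ is as required.

In case $2^\circ$, put $d_a:=d(a,B)>0$ for $a\in F$. Separating $B$ from the open ball with centre $a$ and radius $d_a$, we find $f_a\in E^*$ of norm one with
\[
f_a(a)-s_a=d_a,\qquad\text{where } s_a:=\sup_{b\in B} f_a(b).
\]
Define
\[
\varphi(y):=\sup_{a\in F}\Big(f_a(y)-s_a-\frac{d_a}{2}\Big).
\]
Since $\varphi(y)\le d(y,B)$, the function $\varphi$ is finite, convex, $1$-Lipschitz and nonpositive on $B$. Moreover, $\varphi(a)\ge d_a/2>0$ for $a\in F$.

Suppose that $\varphi(x)=0$ for some $x\in\Omega$. Both $s_a-f_a(x)$ and $d_a$ are nonnegative, so there are $a_n\in F$ with
\[
s_{a_n}-f_{a_n}(x)\to0\qquad\text{and}\qquad d_{a_n}\to0 .
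\]
Choose $x_n\in B$ with $\|x_n-a_n\|\le2d_{a_n}$. Then $s_{a_n}-f_{a_n}(x_n)\le d_{a_n}$. The half-space $\{f_{a_n}>s_{a_n}\}$ misses $B$, and hence
\[
d\Big(\frac{x+x_n}{2},E\setminus B\Big)\le s_{a_n}-f_{a_n}\Big(\frac{x+x_n}2\Big)\to0 .
\]
Thus $(x_n)$ has a $\sigma$-cluster point, which lies in $B$. It is also a $\sigma$-cluster point of $(a_n)$, so it lies in $F$. This contradicts $F\cap B=\emptyset$.
\end{proof}

Next we turn a convex function on a hyperplane into a Bishop-Phelps function. The idea that cones with a bounded base become Bishop-Phelps cones after renorming is due to Petschke \cite{Pet}. We need a version with strict inequalities on both sides.

\begin{lemma}\label{lem:BP}
Assume that $E$ has a continuous norm, $K,A\subseteq E$ are nontrivial cones, and $x^*\in\hK^\#$ defines a bounded base $B=\hK\cap H$. Suppose that a continuous convex function $\varphi:H\to\R$ is negative on $K\cap H$ and positive on $A\cap H$. Then \eqref{eq:BP} holds for some continuous norm $\psi$. If $E$ is normed, then $\psi$ can be chosen equivalent to the given norm.
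\end{lemma}

\begin{proof}
Fix $e\in K\cap H$. The set $\{y\in H\mid\varphi(y)\le0\}-e$ is a closed convex neighbourhood of $0$ in $\ker x^*$. Let $\mu$ be its Minkowski functional and put $q(x):=\mu(x-x^*(x)e)$ for $x\in E$. Then $q$ is nonnegative, sublinear and continuous. It satisfies $q<1$ on $K\cap H$ and $q>1$ on $A\cap H$.

Let $p_0$ be a continuous norm (the given one if $E$ is normed), and put $p(x):=p_0(x)+q(x)+q(-x)$. Choose $\varepsilon\in(0,1)$ with $\varepsilon p\le\frac12$ on $B$. Define
\[
r:=(1-\varepsilon)x^*+\varepsilon q,\qquad \psi(x):=\max\{r(x),\,r(-x),\,\varepsilon p(x)\}.
\]
Then $\psi$ is a continuous norm with $\psi\ge\varepsilon p_0$.

For $k\in K\cap H$ we have $r(k)<1$ and $r(-k)\le\varepsilon p(k)\le\frac12$. Hence $\psi(k)<x^*(k)$, and by homogeneity this holds on $K\setminus\{0\}$. Let $a\in A\setminus\{0\}$. If $x^*(a)>0$, then $q(a)>x^*(a)$, so $\psi(a)\ge r(a)>x^*(a)$. Otherwise $\psi(a)>0\ge x^*(a)$.
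\end{proof}

\section{Separation of Sets without Cone Structure}

In this section, $\Omega\subseteq E$ is nonempty and $B:=\cl\conv\Omega$. We study the property
\begin{equation}\label{eq:N}
\begin{gathered}
\text{for every $\sigma$-closed $F\subseteq E\setminus B$ there is an open convex set $V$}\\
\text{with $\Omega\subseteq V$ and $V\cap F=\emptyset$.}
\end{gathered}
\end{equation}
It is trivial if $\Omega\subseteq\inte B$. Our tool is the set $\conv(\{v\}\cup B)\setminus B$ for points $v$ close to $\Omega$. For unit balls, such remainders of drops were studied by Rolewicz \cite{Rol}, and in connection with local uniform rotundity by Kutzarova and Papini \cite{KP}.

\begin{lemma}\label{lem:drop}
Assume \eqref{eq:N}. Let $x\in\Omega$ and let $(x_n)$ be a sequence in $B$. Then:
\begin{itemize}
\item[$1^\circ$] If $v_n\to x$, $t_n\in(0,1)$ and $a_n:=(1-t_n)v_n+t_nx_n\notin B$ for all $n$, then $(a_n)$ is bounded and has a $\sigma$-cluster point.
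\item[$2^\circ$] If $z_n\to0$ and $\frac12(x+x_n)+z_n\notin B$ for all $n$, then $(x_n)$ has a $\sigma$-cluster point.
\end{itemize}
\end{lemma}

\begin{proof}
$1^\circ$ Let $F$ be the $\sigma$-closure of $\{a_n\mid n\in\mathbb N\}$. Suppose that $F\cap B=\emptyset$, and take $V$ from \eqref{eq:N}. We have $x_n\in B\subseteq\cl V$, and $v_n\in V$ for large $n$. Since $V$ is open and convex, $a_n\in V$ for large $n$, which is impossible. So $F$ contains a point of $B$. This point differs from all $a_n$ and is therefore a $\sigma$-cluster point of $(a_n)$. The same argument applies to every subsequence. Hence $(a_n)$ is weakly bounded, and thus bounded.

$2^\circ$ Apply $1^\circ$ with $v_n=x+2z_n$ and $t_n=\frac12$, and use $x_n=2a_n-v_n$.
\end{proof}

\begin{lemma}\label{lem:dichotomy}
Assume that $E$ is admissible, \eqref{eq:N} holds, and $x\in\Omega\setminus\inte B$. Then:
\begin{itemize}
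\item[$1^\circ$] If $B$ is not solid, then $B$ is $\sigma$-compact.
\item[$2^\circ$] If $B$ is solid, then $E$ is normable and $B$ is $\sigma$-CLUR at every point of $\Omega$. Moreover, there are $g\in E^*$ and $c>0$ such that
\begin{equation}\label{eq:growth}
g(b-x)\ge0\quad\text{and}\quad\|b-x\|\le c\,(1+g(b-x))\qquad\text{for all }b\in B.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
$1^\circ$ Let $(x_n)_{n\geq1}$ be a sequence in $B$ and put $m_n:=\frac12(x+x_n)$. By Lemma \ref{lem:drop} ($2^\circ$) and Lemma \ref{lem:standard} ($1^\circ$), it suffices to find $z_n\to0$ with $m_n+z_n\notin B$. If $E$ is metrizable, this is possible because $E\setminus B$ is dense.

Now let $E$ be quasi-complete and barrelled. We construct a single direction that leaves $B$ at all the points $m_n$. By Lemma \ref{lem:standard} ($2^\circ$), there is $u$ with $x+u/n\notin B$ for all $n$. As $B$ is closed, there are $t_n\in(0,1)$ with
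\[
(1-t_n)(x+u/n)+t_nx_n\notin B .
\]
By Lemma \ref{lem:drop} ($1^\circ$) these points form a bounded sequence. Hence $(t_n(x_n-x))$ is bounded. Put $\lambda_n:=2^{-n}t_n$. By quasi-completeness, the series
\[
m:=x+\sum_{j=1}^\infty\lambda_j(m_j-x)
\]
converges. Since $\sum_j\lambda_j\le1$ and $B$ is closed and convex, we have $m\in B$ and, for each $n$,
\[
m=\lambda_nm_n+(1-\lambda_n)b_n\quad\text{with}\quad b_n:=x+\sum_{j\ne n}\frac{\lambda_j}{1-\lambda_n}(m_j-x)\in B .
\]
By Lemma \ref{lem:standard} ($2^\circ$) again, there is $z$ with $m+sz\notin B$ for all $s>0$. If $m_n+z/n$ belonged to $B$, then so would $m+\lambda_nz/n$. Thus $z_n:=z/n$ is as required.

$2^\circ$ Since $B$ is solid and $x\notin\inte B$, there is $g\in E^*\setminus\{0\}$ with $g(b-x)\ge0$ for all $b\in B$. Fix $u$ with $g(u)=-1$. We claim that
\[
S:=\{b\in B\mid g(b-x)\le1\}
\]
is bounded. Otherwise there are a continuous seminorm $p$ and points $x_n\in S$ with $p(x_n-x)\ge n^2$ for $n\ge2$. Put
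\[
a_n:=\Big(1-\frac1n\Big)\Big(x+\frac3n u\Big)+\frac1n x_n .
\]
Then $g(a_n-x)\le-\frac{3}{2n}+\frac1n<0$, so $a_n\notin B$. But $p(a_n-x)\to\infty$, contrary to Lemma \ref{lem:drop} ($1^\circ$).

The bounded convex set $S$ is solid, because $\inte B$ has points arbitrarily close to $x$. By Kolmogorov's criterion, $E$ is normable. For $b\in B$, the point $x+(b-x)/(1+g(b-x))$ lies in $S$, which gives \eqref{eq:growth}. Finally, Lemma \ref{lem:drop} ($2^\circ$), applied at an arbitrary point of $\Omega$, shows that $B$ is $\sigma$-CLUR at that point.
\end{proof}

\begin{theorem}\label{th:sets}
Assume that $E$ is admissible, $\Omega\subseteq E$, $B=\cl\conv\Omega$ and $\Omega\not\subseteq\inte B$. Then the following are equivalent:
\begin{itemize}
\item[$1^\circ$] Property \eqref{eq:N} holds.
\item[$2^\circ$] For every $\sigma$-closed $F\subseteq E\setminus B$, some continuous convex function on $E$ is negative on $\Omega$ and positive on $F$.
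\item[$3^\circ$] $B$ is $\sigma$-compact; or $E$ is normable, $B$ is solid, and $B$ is $\sigma$-CLUR at every point of $\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:dichotomy} gives $1^\circ\Rightarrow3^\circ$, and Lemma \ref{lem:function} gives $3^\circ\Rightarrow2^\circ$. For $2^\circ\Rightarrow1^\circ$, let $V$ be the set where the function is negative.
\end{proof}

In particular, a nonempty closed convex proper subset of a normed space has a neighbourhood base of convex sets if and only if it is compact, or solid and $\tau$-CLUR.

\begin{example}
Quasi-completeness alone is not enough in Theorem \ref{th:sets}. Let $\Gamma$ be uncountable. Give $E=\ell_2(\Gamma)$ the topology generated by the seminorms $\|y|_I\|_2$, where $I\subseteq\Gamma$ is countable. This space is quasi-complete and not normable, and $\Omega=B=\{y\mid\|y\|_2\le1\}$ is not compact. Nevertheless \eqref{eq:N} holds for $\sigma=\tau$.

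To see this, let $U\supseteq B$ be open. Write $N(q,r,I):=\{y\mid\|(y-q)|_I\|_2<r\}$ for finitely supported rational vectors $q$ and rational $r>0$. By countably many enlargements we find a countable set $I$ with the following property: if $q$ is supported in $I$ and $N(q,r,J)\subseteq U$ for some countable $J$, then $N(q,r,I)\subseteq U$. It follows that the unit ball of $\ell_2(I)$ has an open neighbourhood $U_0$ in $\ell_2(I)$ with $\{y\mid y|_I\in U_0\}\subseteq U$. Theorem \ref{th:sets} yields an open convex set $V_0$ between that ball and $U_0$. Take $V=\{y\mid y|_I\in V_0\}$.
\end{example}

\section{Cone Separation Theorems}

\subsection{Weak and Proper Cone Separation}

For the two weaker notions of separation, rotundity plays no role.

\begin{theorem}\label{th:weak}
Assume that $E$ is a normed space and $K\subseteq E$ is a nontrivial cone with $\hK^\#\ne\emptyset$. Then the following are equivalent:
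\begin{itemize}
\item[$1^\circ$] For every nontrivial closed cone $A$ with $A\cap\hK=\{0\}$, some solid closed convex cone weakly separates $K$ and $A$.
\item[$2^\circ$] For every such $A$, some solid closed convex cone properly separates $K$ and $A$.
\item[$3^\circ$] $\hK$ is solid or has a compact base.
\end{itemize}
\end{theorem}

\begin{proof}
If $\hK$ is solid, it separates $K$ and $A$ properly. If $\hK$ has a compact base $\hK\cap H$, then Lemma \ref{lem:function} (in $H$, with $F=A\cap H$) and Lemma \ref{lem:BP} even give strict separation. Hence $3^\circ\Rightarrow2^\circ$, and $2^\circ\Rightarrow1^\circ$ is trivial.

Suppose that $3^\circ$ fails. A base of $\hK$ is a continuous image of $\{k\in\hK\mid\|k\|=1\}$, so this set contains a sequence $(k_n)_{n\ge2}$ without cluster points. Since $\hK$ is nowhere dense, the set
\[
D_n:=\{v\in n\mathbb B\mid k_n+n^{-2}v\notin\hK\}
\]
is dense in $n\mathbb B$. Let $N_n$ be a maximal subset of $D_n$ whose points have mutual distances at least $1/n$. The set $F_n:=k_n+n^{-2}N_n$ is closed and lies within distance $1/n$ of $k_n$. Therefore $F:=\bigcup_{n\geq2}F_n$ is closed, and its elements have norms in $[\frac12,\frac32]$. Consequently, $A:=\R_+\cdot F$ is a nontrivial closed cone with $A\cap\hK=\{0\}$.

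Let $C\supseteq K$ be a solid closed convex cone. Every point of $n\mathbb B$ is within distance $2/n$ of $N_n$, so for large $n$ there is $v\in N_n\cap\inte C$. Since $k_n\in\hK\subseteq C$, we get $k_n+n^{-2}v\in A\cap\inte C$. Thus $1^\circ$ fails.
\end{proof}

\subsection{Strict Cone Separation}

If $K\setminus\{0\}\subseteq\inte\hK$, then $\hK$ itself strictly separates $K$ from every nontrivial cone $A$ satisfying \eqref{eq:disjoint}. Our main theorem treats the remaining case.

\begin{theorem}\label{th:main}
Assume that $E$ is admissible and has a continuous norm. Let $K\subseteq E$ be a nontrivial cone with $\hK^\#\ne\emptyset$ and $K\setminus\{0\}\not\subseteq\inte\hK$. Let $\mathcal A$ be the family of all nontrivial $\sigma$-closed cones $A$ with $A\cap\hK=\{0\}$. Then the following are equivalent:
\begin{itemize}
\item[$1^\circ$] For every $A\in\mathcal A$, some open convex set contains $K\setminus\{0\}$ and misses $A$.
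\item[$2^\circ$] For every $A\in\mathcal A$, some closed convex cone strictly separates $K$ and $A$.
\item[$3^\circ$] For every $A\in\mathcal A$, there are $x^*\in E^*$ and a continuous norm $\psi$ satisfying \eqref{eq:BP}.
\item[$4^\circ$] $\hK$ has a $\sigma$-compact base; or $E$ is normable, $\hK$ is solid, and $\hK$ has a bounded base $B$ that is $\sigma$-CLUR at every point of $K\cap B$.
\end{itemize}
In $3^\circ$, the functional $x^*$ can be chosen independently of $A$. If $E$ is normed, then $\psi$ can be chosen equivalent to the given norm.
\end{theorem}

\begin{proof}
The implications $3^\circ\Rightarrow2^\circ\Rightarrow1^\circ$ are clear.

$4^\circ\Rightarrow3^\circ$: Let $B=\hK\cap H$ be the base given by $4^\circ$. It is bounded in both cases. For $A\in\mathcal A$, the set $F:=A\cap H$ is $\sigma$-closed and misses $B$. Apply Lemma \ref{lem:function} in $H$ with $\Omega=K\cap H$, and then Lemma \ref{lem:BP}. This also proves the last two claims of the theorem.

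$1^\circ\Rightarrow4^\circ$: Take any $x^*\in\hK^\#$, with hyperplane $H$ and base $B$, and put $\Omega:=K\cap H$. The space $H$ is admissible by Lemma \ref{lem:standard} ($3^\circ$). By Lemma \ref{lem:base} ($1^\circ$), we have $B=\cl\conv\Omega$, and some $x\in\Omega$ is not an interior point of $B$ in $H$. Given a nonempty $\sigma$-closed set $F\subseteq H\setminus B$, apply $1^\circ$ to the cone of Lemma \ref{lem:base} ($2^\circ$) and intersect the resulting open convex set with $H$. This shows that \eqref{eq:N} holds in $H$. So Lemma \ref{lem:dichotomy} applies to \emph{every} base of $\hK$.

Suppose that no base is $\sigma$-compact. Then $H$, and hence $E$, is normable. Moreover, $\hK$ is solid, and every base is $\sigma$-CLUR at each of its points in $K$. It remains to find a bounded base. Take $g$ and $c$ as in \eqref{eq:growth}, where $g$ is defined on $\ker x^*$, and put
\[
y^*(y):=x^*(y)+g(y-x^*(y)x)\qquad\text{for }y\in E.
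\]
For $b\in B$ we have $y^*(b)=1+g(b-x)\ge1$, and so $\|b\|\le(\|x\|+c)\,y^*(b)$. By homogeneity this inequality holds on $\hK$. Thus $y^*\in\hK^\#$, and $y^*$ defines a bounded base.
\end{proof}

For closed convex cones, the side conditions of Theorem \ref{th:main} need not be assumed.

\begin{definition}
A nontrivial closed convex cone $K$ is a \emph{$\sigma$-Henig cone} if, for every nontrivial $\sigma$-closed cone $A$ with $A\cap K=\{0\}$, some closed convex cone strictly separates $K$ and $A$. For $\sigma=\tau$ we simply say \emph{Henig cone}.
\end{definition}

\begin{corollary}\label{cor:henig}
Assume that $E$ is admissible and $\dim E\ge2$. A nontrivial closed convex cone $K\subseteq E$ is a $\sigma$-Henig cone if and only if one of the following conditions holds:
\begin{itemize}
\item[(a)] $K$ has a $\sigma$-compact base and $E$ has a continuous norm.
\item[(b)] $E$ is normable, $K$ is solid, and $K$ has a bounded $\sigma$-CLUR base.
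\end{itemize}
In that case all four assertions of Theorem \ref{th:main} hold.
\end{corollary}

\begin{proof}
The set $K\setminus\{0\}$ is a nonempty proper closed subset of the connected space $E\setminus\{0\}$. So it is not open, that is, $K\setminus\{0\}\not\subseteq\inte K$. Thus Theorem \ref{th:main} applies under (a) or (b).

Conversely, let $K$ be a $\sigma$-Henig cone. Separating $K$ from a ray outside $K$, we obtain an open convex set that contains $K\setminus\{0\}$ but not $0$. By the Hahn-Banach theorem there is $x^*\in K^\#$. Lemma \ref{lem:base} ($3^\circ$) then provides a continuous norm, and Theorem \ref{th:main} applies again.
\end{proof}

\begin{example}\label{ex:lorentz}
Let $E=\R\times\ell_2$ and $K=\{(t,x)\mid\|x\|_2\le t\}$. The base at $t=1$ is a Hilbert ball, so $K$ is a Henig cone. With the unit vectors $e_n$ of $\ell_2$, put
\[
k_n:=(1,e_n),\qquad a_n:=\big(1,(1+\tfrac1n)e_n\big),\qquad A:=\bigcup_{n\geq1}\R_+\cdot a_n .
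\]
The cone $A$ is closed and $A\cap K=\{0\}$. Hence \eqref{eq:BP} holds for some $x^*$ and some equivalent norm. However, \eqref{eq:hull} fails for \emph{every} equivalent norm $\psi$. Indeed, $a_n/\psi(a_n)-k_n/\psi(k_n)\to0$, so any weak cluster point of $(k_n/\psi(k_n))$ lies in $(\cl S_A^0)\cap(\cl S_K)$. By Theorem \ref{th:main}, the same conclusions hold for the nonconvex cone $\bd K$ in place of $K$.
\end{example}

\begin{example}
Let $E$ have an LUR norm and $\dim E\geq2$. Then every Bishop-Phelps cone $\{x\mid x^*(x)\ge\|x\|\}$ with $\|x^*\|_*>1$ is a Henig cone. Its base $B=\mathbb B\cap\{x^*=1\}$ is bounded and solid. If $x,x_n\in B$ are as in Definition \ref{def:clur}, then $\|x+x_n\|\to2$, so \eqref{eq:LUR} holds and $x_n\to x$.
\end{example}

\begin{example}
For $1\le p\le\infty$, the positive cones of $\ell_p$ and $L_p[0,1]$ are not even $w$-Henig cones. For $p>1$ they have no bounded base. For $p=1$ they are not solid and have no weakly compact base. For $p<\infty$, Theorem \ref{th:weak} gives a closed cone that meets the positive cone only at $0$ and cannot even be weakly separated from it by a convex cone.
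\end{example}

\begin{remark}[Convex core topology]
For $\tau=\tau_c$, every norm is continuous and every bounded set is finite-dimensional. Hence, if $\dim E\ge2$, a nontrivial $\tau_c$-closed convex cone is a Henig cone if and only if it is pointed and finite-dimensional.
\end{remark}

\subsection{Banach Spaces in which Compactness Is Not Needed}\label{sec:spaces}

\begin{theorem}\label{th:spaces}
Assume that $E$ is an infinite-dimensional Banach space. Then the following are equivalent:
\begin{itemize}
\item[$1^\circ$] $E$ has an equivalent LUR norm.
\item[$2^\circ$] For every nontrivial closed convex cone $K$ with a bounded base $B$ and every $\varepsilon>0$, there is a Henig cone $D$ with $K\setminus\{0\}\subseteq\inte D$ and $D\subseteq\R_+\cdot(B+\varepsilon\mathbb B)$.
\item[$3^\circ$] $E$ contains a solid Henig cone.
\item[$4^\circ$] $E$ contains a Henig cone without a compact base.
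\end{itemize}
If there is a bounded linear injection of $E$ into some $c_0(\Gamma)$, they are also equivalent to:
\begin{itemize}
\item[$5^\circ$] $E$ contains a solid $w$-Henig cone.
\end{itemize}
\end{theorem}

\begin{proof}
$1^\circ\Rightarrow2^\circ$: Assertion $2^\circ$ is invariant under equivalent renorming, so assume that the norm is LUR. Let $H$ be the hyperplane of $B$. Choose $\delta>0$ with $\delta\|b\|^2<\varepsilon/2$ for all $b\in B$, and put
\[
h(y):=d(y,B)+\delta\|y\|^2,\qquad V:=\{y\in H\mid h(y)\le\varepsilon/2\},\qquad D:=\R_+\cdot V .
\]
Then $D$ is a closed convex cone with the bounded base $V$, and it satisfies both inclusions. Let $x,x_n\in V$ with $d(\frac12(x+x_n),H\setminus V)\to0$. Since $h$ is Lipschitz on bounded sets, $h(\frac12(x+x_n))\to\varepsilon/2$. Therefore
\[
\tfrac12h(x)+\tfrac12h(x_n)-h\big(\tfrac12(x+x_n)\big)\to0 .
\]
Both summands of $h$ are convex, so \eqref{eq:LUR} holds and $x_n\to x$. By Corollary \ref{cor:henig}, $D$ is a Henig cone.

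The implications $2^\circ\Rightarrow3^\circ\Rightarrow4^\circ$ and $3^\circ\Rightarrow5^\circ$ are clear, since $\dim E=\infty$.

Now assume $4^\circ$ and let $\sigma=\tau$, or assume $5^\circ$ and let $\sigma=w$. By Corollary \ref{cor:henig}, a closed hyperplane $X$ of $E$ through $0$ contains a bounded, solid, closed convex set $B$ that is $\sigma$-CLUR. (A weakly compact base is trivially $w$-CLUR.) After a translation, $0$ is an interior point of $B$ in $X$. Then $U:=B\cap(-B)$ is the unit ball of an equivalent norm $|\cdot|$ on $X$. The distance to $X\setminus U$ is the minimum of the distances to $X\setminus B$ and to $X\setminus(-B)$. Passing to a subsequence, we see that $U$ is $\sigma$-CLUR. Thus
\begin{equation}\label{eq:norm}
|x|=1,\quad|x_n|\le1,\quad|x+x_n|\to2\quad\Longrightarrow\quad(x_n)\text{ has a $\sigma$-cluster point.}
\end{equation}
Since $E$ is isomorphic to $X\times\R$, it suffices to find an equivalent LUR norm on $X$.

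$4^\circ\Rightarrow1^\circ$: Let $|x|=1$ and choose $g\in X^*$ with $g(x)=1=\sup_Ug$. Put $U_n:=\{y\in U\mid g(y)>1-1/n\}$. Suppose that, for some $\varepsilon>0$, no $U_n$ is covered by finitely many balls of radius $\varepsilon$. Then we can pick $x_n\in U_n$ with mutual distances at least $\varepsilon$. As $|x+x_n|\ge g(x+x_n)\to2$, this contradicts \eqref{eq:norm}. So $x$ is quasi-denting, and Theorem \ref{th:quoted} ($1^\circ$) applies.

$5^\circ\Rightarrow1^\circ$: Let $T:X\to c_0(\Gamma)$ be bounded, linear and injective, and let $\|\cdot\|_0$ be an equivalent LUR norm on $c_0(\Gamma)$. Consider the equivalent norm $(|x|^2+\|Tx\|_0^2)^{1/2}$ on $X$. If \eqref{eq:LUR} holds for this norm, it holds for each of its two parts. Hence $Tx_n\to Tx$, $|x_n|\to|x|$ and $|x+x_n|\to2|x|$. If $x=0$, then $x_n\to0$. Otherwise \eqref{eq:norm}, applied to the normalized vectors, shows that every subsequence of $(x_n)$ has a weak cluster point. This point equals $x$ because $T$ is injective. So the norm is weakly LUR, and Theorem \ref{th:quoted} ($2^\circ$) applies.
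\end{proof}

\begin{remark}
By Theorem \ref{th:quoted}, assertions $1^\circ$ to $5^\circ$ hold in all infinite-dimensional separable or reflexive Banach spaces. The spaces $\ell_\infty$ and $L_\infty[0,1]$ contain a copy of $\ell_\infty$ and inject into $c_0$. In these two spaces, therefore, a nontrivial closed convex cone is a $\sigma$-Henig cone if and only if it has a $\sigma$-compact base. There the hypotheses of Dauer and Gallagher \cite{DG} are necessary as well as sufficient.
\end{remark}

\subsection{Scalarization in Vector Optimization}

Let $K$ be a nontrivial closed convex cone and let $\bar y\in Y\subseteq E$. The point $\bar y$ is \emph{Borwein properly minimal} (in the global sense of \cite{Bor}) if
\[
\cl(\R_+\cdot(\bar y-Y))\cap K=\{0\}.
\]
It is \emph{Henig properly minimal} (in the global sense, cf.\ \cite{Henig2}) if there is a convex cone $C$ with $K\setminus\{0\}\subseteq\inte C$ and $(\bar y-Y)\cap\inte C=\emptyset$. The second property always implies the first.

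\begin{corollary}
Assume that $E$ is a normed space with $\dim E\ge2$, and that $K\subseteq E$ is a nontrivial closed convex cone. Then the following are equivalent:
\begin{itemize}
\item[$1^\circ$] For every $Y\subseteq E$, the Borwein and the Henig properly minimal points of $Y$ coincide.
\item[$2^\circ$] For every $Y\subseteq E$ and every Borwein properly minimal point $\bar y$ of $Y$, there are $x^*\in E^*$ and an equivalent norm $\psi$ with $x^*>\psi$ on $K\setminus\{0\}$ such that $\bar y$ is the unique minimizer of $y\mapsto x^*(y-\bar y)+\psi(y-\bar y)$ over $Y$.
\item[$3^\circ$] $K$ has a compact base, or $K$ is solid and has a bounded $\tau$-CLUR base.
\end{itemize}
\end{corollary}

\begin{proof}
For $3^\circ\Rightarrow2^\circ$, Corollary \ref{cor:henig} gives \eqref{eq:BP} for $A=\cl(\R_+\cdot(\bar y-Y))$. If this cone is $\{0\}$, use a ray outside $K$ instead. For $2^\circ\Rightarrow1^\circ$, take $C=\{x\mid x^*(x)\ge\psi(x)\}$. Finally, $1^\circ$ applied to $Y=-A$ and $\bar y=0$ gives assertion $1^\circ$ of Theorem \ref{th:main}. As in the proof of Corollary \ref{cor:henig}, the hypotheses of that theorem are then satisfied, and $3^\circ$ follows.
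\end{proof}

\section{Conclusions}

In admissible spaces, a closed convex cone can be strictly separated from all closed cones meeting it only at the origin for just two reasons: compactness of a base, or solidness together with a rotundity condition on a bounded base. The second reason is not captured by the convex hull condition \eqref{eq:hull} for any equivalent norm. Among Banach spaces, it occurs precisely in those with an equivalent LUR norm.

The norm $\psi$ in our separating function depends on the cone $A$, and we make no claim about separation with a norm fixed in advance. For nonconvex $K$ we have assumed that $\hK$ has a base. We also do not know whether the implication $5^\circ\Rightarrow1^\circ$ of Theorem \ref{th:spaces} holds without an injection into $c_0(\Gamma)$.

\end{document}
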